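\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{Globally realizable sliding motions in passivity-based sliding mode control of fully actuated mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which motions on the sliding surface can be produced globally by the passivity-based sliding mode controller of Sakata, Fujimoto and Maruta. The plant is a smooth, fully actuated mechanical system on $\R^m$, the desired motion is smooth and globally asymptotically stable, and the gain matrix of the controller must be positive definite at every state. Both the sliding variable and the factorization of the inertia matrix are treated as design parameters. For $m\neq2$, a motion is realizable if and only if its kinetic energy has a negative time derivative away from the origin and this derivative is nondegenerate at the origin. The proof for $m\geq3$ uses convex integration. For $m=2$ this criterion is false, and we give a necessary and sufficient condition that involves an additional integral over closed curves. One virtual degree of freedom in the controller removes this obstruction. Exact thresholds are computed for a family of cubic sliding surfaces.
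\end{abstract}

\section{Introduction}

Passivity-based control stabilizes a port-Hamiltonian system by turning its energy into a Lyapunov function \cite{Schaft}. For mechanical systems, it is convenient to begin by factorizing the inverse inertia matrix as $M(q)^{-1}=T(q)T(q)^\top$ and using $\eta=T(q)^\top p$ as the momentum. The kinetic energy then becomes $\|\eta\|^2/2$. Kinetic-potential energy shaping \cite{Ferguson} exploits this form to add a potential that depends on the momentum as well as on the configuration.

A sliding mode design starts from a different object. The designer first decides how the system should move on the sliding surface, say $\dot q=f(q)$, and then looks for an input that brings the state to that surface \cite{Slotine}. The vector field $f$ fixes the paths and the speeds after the reaching phase, so it carries most of the performance specification.

Passivity-based sliding mode control (PBSMC), introduced in \cite{Fujimoto} and generalized by Sakata, Fujimoto and Maruta \cite{Sakata}, joins the two methods. The closed loop is a port-Hamiltonian system whose Hamiltonian is the physical kinetic energy plus a potential of the sliding variable $\phi(q,\eta)$. The design condition in \cite{Sakata} is that a matrix $\Lambda$, built from $T$ and $\phi$, be positive definite. There $T$ is fixed in advance, $\phi$ is selected to meet the condition, and the sliding motion is whatever results. Other constructions of stabilizing sliding manifolds for port-Hamiltonian systems are given in \cite{Reyes,Cucuzzella}, and the choice of $T$ is studied for observer design in \cite{Venkatraman}. These works do not address the converse question for the controller of \cite{Sakata}: which motions $\dot q=f(q)$ can it produce on the whole configuration space, when both $T$ and $\phi$ are free?

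This paper answers the question for smooth, fully actuated systems on $\R^m$ and smooth, globally asymptotically stable $f$, with $\Lambda\succ0$ required at every state. First, the kinetic energy of a realizable motion must have a negative derivative, nondegenerate at the origin. Second, this scalar condition is also sufficient when $m\geq3$, for every inertia matrix, although the design condition is a matrix differential inequality. The factor $T$ is constructed by the convex integration method of Gromov \cite{Gromov}. Third, two degrees of freedom are exceptional. Here an integral over each closed curve transversal to the motion must in addition stay below $2\pi$, locally uniformly in the curve, and this is the only further obstruction. It disappears when the controller simulates one extra mass. The sufficiency results are existence theorems and give no bound on the derivatives of $T$.

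Section~2 recalls PBSMC and a tool from convex integration. Section~3 formulates the problem and derives the necessary condition. Sections~4 and~5 treat $m\geq3$ and $m=2$, respectively. Section~6 contains examples, and Section~7 summarizes the results.

\subsection*{Notation}
Smooth means $C^\infty$. The derivative of a map $\psi$ is $\dd\psi$, and $\phi_q$, $\phi_\eta$ denote partial Jacobian matrices. We write $\langle v,v'\rangle_M=v^\top Mv'$ and $\|v\|_M^2=\langle v,v\rangle_M$. A star denotes the adjoint, so that $b^*=\langle b,\cdot\rangle$ for a vector $b$, and $\sym A=(A+A^*)/2$. An injective linear map $C$ has the polar decomposition $C=OS$ with $S=(C^*C)^{1/2}$. The isometry $O$, called the polar factor, depends smoothly on $C$. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\section{Preliminaries}
This section collects the known results on which the paper builds.

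\subsection{Port-Hamiltonian systems and momentum transformation}
Consider a fully actuated mechanical system with configuration $q\in\R^m$, momentum $p\in\R^m$ and smooth inertia matrix $M(q)\succ0$. A \emph{factor} is a smooth map $T:\R^m\to\R^{m\times m}$ with $TT^\top=M^{-1}$. In terms of $\eta=T^\top p$, the plant of \cite{Sakata} reads
\begin{equation}\label{plant}
\dot q=T(q)\eta,\qquad \dot\eta=-D(q,\eta)\eta+G(q)u,
\end{equation}
where $G$ is nonsingular and $D$ contains the damping and gyroscopic terms. Two factors differ by an orthogonal matrix that may depend on $q$. For each of them, $\|\eta\|^2/2$ is the physical kinetic energy.

\subsection{Passivity-based sliding mode control}
Let $\sigma=\phi(q,\eta)\in\R^m$ be a smooth sliding variable with $\phi(0,0)=0$, and suppose that
\begin{equation}\label{Lambda}
\Lambda\equiv\phi_qT\phi_\eta^\top+\phi_\eta T^\top\phi_q^\top\succ0\qquad\text{for all }(q,\eta).
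\end{equation}
This forces $\phi_q$ and $\phi_\eta$ to be nonsingular. By \cite[Theorem~1]{Sakata}, the input
\[
u=G^{-1}\bigl\{D\eta-\phi_\eta^{-1}\bigl(\Lambda\nabla_\sigma U+\phi_qT\eta\bigr)\bigr\}
\]
turns \eqref{plant} into
\begin{equation}\label{closed}
\begin{pmatrix}\dot q\\ \dot\eta\end{pmatrix}
=\begin{pmatrix}-T\phi_\eta^\top\phi_q^{-\top}&T\\-T^\top&-\phi_\eta^{-1}\phi_qT\end{pmatrix}
\begin{pmatrix}\nabla_qH_{\mathrm{smc}}\\ \nabla_\eta H_{\mathrm{smc}}\end{pmatrix},
\qquad H_{\mathrm{smc}}=\frac12\|\eta\|^2+U(\sigma),
\end{equation}
and $\dot\sigma=-\Lambda\nabla_\sigma U$. Condition \eqref{Lambda} says exactly that the structure matrix in \eqref{closed} has a negative definite symmetric part. For potentials such as $U=\|\sigma\|_1$, the same theorem gives finite time convergence of $\sigma$ and asymptotic stability under the uniform bound $\Lambda\succ\varepsilon I$. Section~3.2 relates that bound to \eqref{Lambda}.

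\subsection{Families of loops}
We use the following form of a basic lemma of convex integration \cite{Gromov}. It is a special case of \cite[Proposition~3.1]{Massot}.

\begin{lemma}\label{lem:loops}
Let $\Omega\subset\R^m\times\R^m$ be open, with fibers $\Omega_q=\{y:(q,y)\in\Omega\}$. Let $\beta:\R^m\to\R^m$ be smooth and vanish near a compact set $\mathcal K$. Suppose that, for each $q$, we have $\beta(q)\in\Omega_q$ and the convex hull of the component of $\Omega_q$ containing $\beta(q)$ contains $0$. Then there is a smooth map $\Gamma:\R^m\times\R/\mathbb Z\to\R^m$ such that $\Gamma(q,\ell)\in\Omega_q$ and $\int_0^1\Gamma(q,\ell)\,\dd\ell=0$, with $\Gamma(q,\cdot)=0$ for $q$ near $\mathcal K$.
\end{lemma}

\section{Realizability of sliding motions}
We now state the problem and reduce it to an inequality for the factor alone.

\subsection{Problem setting and a necessary condition}

\begin{definition}
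A vector field $f$ on $\R^m$ is \emph{realizable} if there are a factor $T$ and a smooth $\phi$ satisfying \eqref{Lambda} such that $\phi(q,\eta)=0$ holds exactly when $T(q)\eta=f(q)$.
\end{definition}

The motion of \eqref{closed} on the sliding surface is then $\dot q=f(q)$. Its speed and kinetic energy are
\[
r(q)=\|f(q)\|_{M(q)},\qquad K(q)=r(q)^2/2.
\]
The first of the following assumptions describes the motions under consideration. The second is the candidate criterion.

\begin{assumption}\label{as:gas}
The vector field $f$ is smooth, and the origin is a globally asymptotically stable equilibrium of $\dot q=f(q)$.
\end{assumption}

\begin{assumption}\label{as:K}
The derivative $\dot K=\dd K(f)$ is negative for $q\neq0$, and $\sym\bigl(M(0)\,\dd f(0)\bigr)\prec0$.
\end{assumption}

With $A=\dd f(0)$ we have $\dot K=(Aq)^\top M(0)A\,(Aq)+O(\|q\|^3)$. Hence the second inequality means that the Hessian of $\dot K$ at the origin is negative definite.

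\begin{lemma}\label{lem:reduce}
Let Assumption~\ref{as:gas} hold. For a factor $T$, put $\psi=-T^{-1}f$ and $B=\dd\psi\,T$. Then $f$ can be realized with this factor if and only if
\begin{equation}\label{B}
\sym B(q)\succ0\qquad\text{for all }q,
\end{equation}
and in that case one may take $\phi=\psi(q)+\eta$. Moreover, every realizable $f$ satisfies Assumption~\ref{as:K}.
\end{lemma}

\begin{proof}
Suppose that $(T,\phi)$ realizes $f$. Differentiating $\phi(q,-\psi(q))=0$ gives $\phi_q=\phi_\eta\,\dd\psi$ on the sliding surface. There $\Lambda=\phi_\eta(B+B^\top)\phi_\eta^\top$, and \eqref{B} follows. Conversely, $\phi=\psi+\eta$ has the required zero set and gives $\Lambda=B+B^\top$.

Next, $K=\|\psi\|^2/2$ and $f=-T\psi$, so $\dot K=-\psi^\top B\psi$. This is negative for $q\ne0$, where $f\neq0$. Finally, at $q=0$ we have $B=-T^{-1}\dd f\,T=-T^\top M\,\dd f\,T$, so \eqref{B} at the origin is equivalent to the second part of Assumption~\ref{as:K}.
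\end{proof}

Thus a sliding variable that is nonlinear in $\eta$ creates no new sliding motion, and all the freedom lies in $T$. For $m=1$, the identity $\dot K=-B\psi^2$ shows that Assumption~\ref{as:K} is also sufficient.

\subsection{Uniform positivity}
For $\phi=\psi+\eta$, the closed loop \eqref{closed} satisfies
\[
\dot H_{\mathrm{smc}}=-\tfrac12\|\nabla_\sigma U\|_\Lambda^2-\tfrac12\|\nabla_\sigma U+\eta\|_\Lambda^2 .
\]
If $K$ and $U$ are radially unbounded, so is $H_{\mathrm{smc}}$. Each trajectory then stays in a compact set, on which \eqref{Lambda} is automatically uniform. One can also obtain a single bound $\Lambda\succ\varepsilon I$ on the whole state space by changing $f$ far away. This uses a matrix lemma that is needed again in Section~4.

\begin{lemma}\label{lem:polar}
Let $\sym A\succ0$ and $\lambda\in[0,1]$, and let $Q$ be the polar factor of $(1-\lambda)I+\lambda A$. Then $\sym(Q^*A)\succ0$ and $\sym(AQ^*)\succ0$.
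\end{lemma}

\begin{proof}
The case $\lambda=0$ is clear. For $\lambda>0$, write $(1-\lambda)I+\lambda A=QS$. The symmetric part of this matrix exceeds $(1-\lambda)I$, so its singular values exceed $1-\lambda$. Hence $\lambda Q^*A=S-(1-\lambda)Q^*$ has a positive definite symmetric part. Also $AQ^*=Q(Q^*A)Q^*$.
\end{proof}

\begin{proposition}\label{prop:uniform}
Let $f$ satisfy Assumption~\ref{as:gas} and be realizable, and let $K$ be radially unbounded. For every $\varrho>0$, there is a pair $(\tilde T,\tilde\phi)$ whose sliding motion equals $f$ on $\{r\leq\varrho\}$ and for which $\Lambda\succ\varepsilon I$ everywhere, for some $\varepsilon>0$.
\end{proposition}

\begin{proof}
Take $T,\psi,B$ satisfying \eqref{B}, and note that $\|\psi\|=r$. Put $\tilde\psi=\kappa(r)\psi$, where $\kappa$ is smooth, nondecreasing and equal to $1$ on $[0,2\varrho]$. Then
\[
\tilde B\equiv\dd\tilde\psi\,T=(\kappa I+\kappa'\psi\psi^\top/r)B .
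\]
The sublevel sets of $r$ are compact, so $\kappa$ can grow fast enough that all singular values of $\tilde B$ are at least $1$ for $r\geq3\varrho$. Let $Q$ be the polar factor of $(1-\lambda)I+\lambda\tilde B$ with $\lambda=\chi(r/\varrho-1)$, and set $\tilde T=TQ^\top$ and $\tilde\phi=\tilde\psi+\eta$. Then $\Lambda=2\sym(\tilde BQ^\top)$. This matrix is positive definite for $r\leq2\varrho$ by Lemma~\ref{lem:polar}, and equals $2(\tilde B\tilde B^\top)^{1/2}$ for $r\geq2\varrho$. It is therefore uniformly positive definite. Nothing has changed on $\{r\leq\varrho\}$.
\end{proof}

\subsection{Coordinates adapted to the motion}
Let $m\geq2$ and let Assumptions~\ref{as:gas} and~\ref{as:K} hold. For $q\neq0$ put
\[
e=-f/r,\qquad a=\dd r(e)>0 .
\]
Let $T^0=M^{-1/2}$, with associated $\psi^0$ and $B^0$. Since $\sym B^0(0)\succ0$, the map $\psi^0$ is an orientation preserving diffeomorphism near the origin. Choose a compact neighborhood $\mathcal B$ of the origin on which $\sym B^0\succ0$ and which $\psi^0$ maps diffeomorphically onto a closed ball of radius $r_0$ centered at $0$.

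Every nonzero trajectory tends to $0$ with $\dot r<0$, so it meets $\Sigma=\partial\mathcal B$ exactly once, in forward or backward time, and does so transversally. In particular $\mathcal B=\{r\leq r_0\}$. Let $x(q)\in\mathbb S^{m-1}$ be the value of $\psi^0/r_0$ at the point where the trajectory through $q$ meets $\Sigma$. Then $q\mapsto(r,x)$ is a diffeomorphism from $\R^m\setminus\{0\}$ onto an open subset of $(0,\infty)\times\mathbb S^{m-1}$. In these coordinates the trajectories are the intervals on which $x$ is constant, and $e=a\,\partial_r$.

\section{Systems with three or more degrees of freedom}
This section proves that Assumption~\ref{as:K} is sufficient when $n\equiv m-1\geq2$.

\subsection{Pointwise form of the design condition}
The length of $\psi$ is prescribed, so we write $\psi=r\omega$ with $\omega\in\mathbb S^{m-1}$. For $q\ne0$ let $E=\ker\dd r$, and for $z\in E$ put $z^\perp=z-\langle e,z\rangle_Me$. Give $E$ the inner product $\langle z,\tilde z\rangle=\langle z^\perp,\tilde z^\perp\rangle_M$, and define $b\in E$ by $\langle b,z\rangle=a\langle e,z\rangle_M$.

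A factor is an isometry from Euclidean space to $(\R^m,M)$. Away from the origin, choosing one is therefore the same as choosing $\omega$ and an isometry $O:E\to\omega^\perp$, through
\begin{equation}\label{T}
T^{-1}e=\omega,\qquad T^{-1}z^\perp=Oz .
\end{equation}
Put $X=r\,\dd\omega$, $c=Xe$ and $C=X|_E$. For $v=\alpha e+z$ with $z\in E$, we have
\[
T^{-1}v=(\alpha+\langle e,z\rangle_M)\,\omega+Oz,\qquad \dd\psi\,v=a\alpha\,\omega+\alpha c+Cz .
\]
Hence the quadratic form of $B$, evaluated at $T^{-1}v$, is
\begin{equation}\label{form}
a\alpha^2+\alpha\langle h,z\rangle+\langle z,O^*Cz\rangle,\qquad h=b+O^*c .
\end{equation}
It is positive definite if and only if
\begin{equation}\label{schur}
\sym(O^*C)\succ0\quad\text{and}\quad\bigl\langle h,(\sym(O^*C))^{-1}h\bigr\rangle<4a .
\end{equation}
We call any $X\in\R^{m\times m}$ \emph{admissible at $q$} if $C=X|_E$ is injective and \eqref{schur} holds with $c=Xe$ and with $O$ the polar factor of $C$. This is an open condition on $(q,X)$.

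The simplest candidate, $\omega=x$, has $c=0$ but need not be admissible. The plan is to write such a derivative as an average of admissible matrices that differ from it by rank one, and then to let $\dd\omega$ oscillate among them. The next lemma supplies these matrices. Its parameter $\gamma$ will serve to connect the construction to $T^0$ near the origin.

\begin{lemma}\label{lem:twin}
Let $E$ be a Euclidean space of dimension $n\geq2$. To each symmetric $S\succ0$ on $E$, each $b\in E$ and each $\gamma\geq0$, one can assign, independently of any basis, a vector $w\in E$ and a set $Z\subset E$ with the following properties. Here
\[
\varsigma=\frac{\det S}{(\tr S)^{n-2}\,(\tr S+2\gamma\|b\|^2)} .
\]
\begin{enumerate}
\item[(i)] The vector $w$ is continuous and $Z$ is upper semicontinuous in $(S,b,\gamma)$. The set $Z$ is nonempty, compact and contractible, and $0\in\conv Z$. For $\gamma=0$ we have $w=b$ and $Z=\{0\}$.
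\item[(ii)] Every $y\in Z$ has the form $y=Qb-w$ with a rotation $Q$ such that $Q^*(S+\gamma yb^*)$ is symmetric and $\succeq\varsigma I$.
\item[(iii)] $\gamma\|w\|^2\leq10\,\varsigma\,(\tr S)^n/\det S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a linear map $N$ of $E$, let $F(N)=\max_{Q\in SO(E)}\tr(Q^*N)$, and let $\mathcal Q(N)$ be the set of maximizers. We define $w$ by
\begin{equation}\label{w}
w\in\conv\bigl(\mathcal Q(N)\,b\bigr),\qquad N=S-\gamma wb^* .
\end{equation}
For $\gamma=0$ this says $w=b$. For $\gamma>0$ it is the optimality condition for minimizing the strongly convex function $w\mapsto F(S-\gamma wb^*)+\gamma\|w\|^2/2$. So $w$ exists and is unique, and $\|w\|\leq\|b\|$. Relation \eqref{w} is preserved under limits, hence $w$ is continuous. Put
\[
Z=\{\,y=Qb-w:\ Q\in\mathcal Q(N),\ \langle y,S^{-1}b\rangle\geq0\,\}.
\]
This set-valued map is locally bounded and has a closed graph, so it is upper semicontinuous with compact values. Note that
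\begin{equation}\label{det}
\det(S+\gamma yb^*)=\bigl(1+\gamma\langle y,S^{-1}b\rangle\bigr)\det S .
\end{equation}

We next describe $\mathcal Q(N)$, as in the classical problem of fitting a rotation \cite{Umeyama}. Let $|N|=(N^*N)^{1/2}$. The rank of $N$ is at least $n-1$. If $\det N\geq0$, then $N=Q_1|N|$ with a rotation $Q_1$. A maximizer must agree with $Q_1$ on the range of $|N|$, so $\mathcal Q(N)=\{Q_1\}$.

If $\det N<0$, then $N=Q_1|N|$ with $Q_1$ orthogonal and $\det Q_1=-1$. For a rotation $Q$, the map $Q_1^*Q$ has a unit eigenvector $z$ with eigenvalue $-1$. Therefore $\tr(Q^*N)\leq\tr|N|-2\langle z,|N|z\rangle$, with equality exactly when $Q_1^*Q=I-2zz^*$. Writing $P$ for the eigenspace of the least eigenvalue of $|N|$, we obtain
\[
\mathcal Q(N)=\{Q_1(I-2zz^*):z\in P,\ \|z\|=1\}.
\]
In both cases, for every $Q\in\mathcal Q(N)$, the map $Q^*N$ is symmetric and has at most one nonpositive eigenvalue.

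If $\mathcal Q(N)b$ is a single point, then $Z=\{0\}$ by \eqref{w}. Otherwise $\det N<0$, $\dim P\geq2$, and $\mathcal Q(N)b-w$ is a round sphere of dimension $\dim P-1$. The ball that it bounds contains $0$ by \eqref{w}. Taking $z\perp b$ shows that the sphere contains $y_1=Q_1b-w$. Since
\[
S+\gamma y_1b^*=Q_1(|N|+\gamma bb^*)
\]
has a negative determinant, \eqref{det} gives $\langle y_1,S^{-1}b\rangle<0$. Thus the half-space defining $Z$ meets the ball but does not contain the sphere. It follows that $Z$ is a closed spherical cap or a point. Its convex hull is the intersection of the ball with the half-space, which contains $0$. This proves (i).

For $y=Qb-w\in Z$, the map $Q^*(S+\gamma yb^*)=Q^*N+\gamma bb^*$ is symmetric and has at most one nonpositive eigenvalue. Its determinant is at least $\det S$ by \eqref{det}, so it is positive definite. Its eigenvalues are thus the singular values of $S+\gamma yb^*$. The largest is at most $\tr S+2\gamma\|b\|^2$. The others are at most $\tr S$, because the perturbation of $S$ has rank at most one. This proves (ii).

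Finally, average $F(N)=\tr(Q^*S)-\gamma\langle w,Qb\rangle$ over a convex combination of maximizers as in \eqref{w}. This gives $F(N)\leq\tr S$. Since $n\geq2$, some rotation satisfies $\langle w,Qb\rangle=-\|w\|\|b\|$, so $F(N)\geq-\tr S+\gamma\|w\|\|b\|$. Hence $\gamma\|w\|\|b\|\leq2\tr S$. Together with $\|w\|\leq\|b\|$, this yields
\[
\gamma\|w\|^2(\tr S+2\gamma\|b\|^2)\leq10(\tr S)^2,
\]
which is (iii).
\end{proof}

\subsection{Construction of oscillations}
The direction in which $\omega$ has to oscillate is given by a covector field that is only continuous and need not be integrable. The following lemma covers this situation. It belongs to the general theory of \cite{Gromov}, and we give a direct proof in the form needed here. The selection argument is the usual one for maps with contractible values, cf.\ \cite{MasColell}, and \eqref{Vj} is a multi-phase version of the corrugation formula of \cite{Theilliere}.

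\begin{lemma}\label{lem:corr}
Let $\xi$ be a continuous row vector field on $\R^m$ that vanishes near a compact set $\mathcal K$. Let $q\mapsto Z(q)\subset\R^m$ be upper semicontinuous, with nonempty compact contractible values and $0\in\conv Z(q)$. Let $\mathcal W\subset\R^m\times\R^m\times\R^{m\times m}$ be an open set containing $(q,0,y\xi(q))$ for all $q$ and all $y\in Z(q)$. Then there is a smooth $V:\R^m\to\R^m$ that vanishes on $\mathcal K$ and satisfies $(q,V(q),\dd V(q))\in\mathcal W$ for all $q$.
\end{lemma}

\begin{proof}
Let $\Omega_q$ be the component of $\{y:(q,0,y\xi(q))\in\mathcal W\}$ that contains $Z(q)$. The resulting set $\Omega$ is open. Indeed, given $y_0\in\Omega_{q_0}$, take a compact connected subset of $\Omega_{q_0}$ whose interior contains $y_0$ and $Z(q_0)$. By openness of $\mathcal W$ and upper semicontinuity, it lies in $\Omega_q$ for all $q$ near $q_0$.

We first construct a section of $\Omega$. Let $\mathcal N$ be any open neighborhood of the graph of $Z$. Each $q$ has a neighborhood $A$ and open sets $Y'\subset Y$ such that $A\times Y\subset\mathcal N$, $Z(A)\subset Y'$, and the inclusion $Y'\to Y$ is null-homotopic. To obtain $Y'$, extend a contraction of $Z(q)$ to a contraction of $\R^m$ by Tietze's theorem, and restrict it to a small neighborhood of $Z(q)$. Take a locally finite family of closed sets $F_i$ whose interiors cover $\R^m$, each contained in such a neighborhood, with associated sets $Y_i'\subset Y_i$. Then
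\[
\mathcal N'=\{(q,y):y\in Y_i'\text{ whenever }q\in F_i\}\subset\mathcal N
\]
is again an open neighborhood of the graph. If a simplex lies in some $F_i$, then any section of $\mathcal N'$ over its boundary extends to a section of $\mathcal N$ over the simplex.

Put $\mathcal N_m=\Omega$ and $\mathcal N_{k-1}=\mathcal N_k'$. Triangulate $\R^m$ so finely that each simplex lies in a member of each of the $m$ covers. Choose $\beta(q)\in Z(q)$ at the vertices, and extend $\beta$ successively to a section of $\mathcal N_k$ over the $k$-skeleton. Since $\Omega$ is open, the resulting section can be made smooth. Since $\Omega_q=\R^m$ near $\mathcal K$, it can be cut off so as to vanish near $\mathcal K$. Lemma~\ref{lem:loops} now provides a family of loops $\Gamma$.

Choose a continuous $\delta(q)>0$ such that $(q,v,J)\in\mathcal W$ whenever $\|v\|\leq\delta(q)$ and $\|J-\Gamma(q,\ell)\xi(q)\|\leq3\delta(q)$ for some $\ell$. The open stars of a sufficiently fine triangulation form a locally finite cover $\{A_j\}_{j\geq1}$ by bounded sets, with multiplicity at most $m+1$, for which there are constant row vectors $\xi_j$ satisfying
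\begin{equation}\label{fine}
2(m+1)\max_\ell\|\Gamma(q,\ell)\|\,\|\xi(q)-\xi_j\|\leq\delta(q),\qquad q\in A_j .
\end{equation}
Take continuous functions $\rho_j$ with compact support in $A_j$ such that the sets $\{\rho_j=1\}$ cover $\R^m$. For phases $s_j\in\R/\mathbb Z$, define
\[
y(q,s)=\Gamma\Bigl(q,\ \sum_j2\rho_j(q)\operatorname{dist}(s_j,\mathbb Z)\Bigr).
\]
If $\rho_j(q)=1$, the $j$-th term of the sum is uniformly distributed on $[0,1]$. Hence $y(q,\cdot)$ has mean zero for every $q$.

Let $y_j(q,s_1,\dots,s_j)$ be the average of $y$ over the phases $s_i$ with $i>j$, minus its average over those with $i\geq j$. Then $y=\sum_jy_j$. Each $y_j$ is continuous, has mean zero in $s_j$, and has norm at most $2\max_\ell\|\Gamma(q,\ell)\|$. It vanishes where $\rho_j=0$ and near $\mathcal K$. By mollification, choose a smooth $\tilde y_j$ with mean zero in $s_j$, compactly supported in $A_j$ with respect to $q$ and vanishing on $\mathcal K$, such that $\|\tilde y_j-y_j\|\|\xi_j\|\leq2^{-j}\delta$. Put $s_j(q)=\lambda_j\xi_jq$ and
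\begin{equation}\label{Vj}
V_j(q)=\frac1{\lambda_j}\int_0^{s_j(q)}\tilde y_j\bigl(q,s_1(q),\dots,s_{j-1}(q),s\bigr)\,\dd s .
\end{equation}
The integral is periodic in its upper limit. Once $\lambda_1,\dots,\lambda_{j-1}$ are fixed, both $V_j$ and $\dd V_j-\tilde y_j\xi_j$ are therefore of order $1/\lambda_j$, uniformly on their compact support. Choose the $\lambda_j$ recursively so that both have norm at most $2^{-j}\delta$. The locally finite sum $V=\sum_jV_j$ then satisfies $\|V\|\leq\delta$ and, by \eqref{fine},
\[
\|\dd V-y(q,s(q))\xi\|\leq\sum_j\bigl(\|\dd V_j-\tilde y_j\xi_j\|+\|\tilde y_j-y_j\|\|\xi_j\|+\|y_j\|\|\xi_j-\xi\|\bigr)\leq3\delta .
\]
Since $y(q,s(q))$ lies on the loop $\Gamma(q,\cdot)$, the map $V$ has the required properties.
\end{proof}

\subsection{Controller design}
We can now prove the first main result.

\begin{theorem}\label{thm:main}
Let $m\neq2$, let $M$ be any smooth inertia matrix, and let Assumption~\ref{as:gas} hold. Then $f$ is realizable if and only if Assumption~\ref{as:K} holds.
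\end{theorem}

\begin{proof}
Necessity and the case $m=1$ were settled in Section~3.1. Let $m\geq3$ and let Assumption~\ref{as:K} hold. Denote by $\omega^0,O^0,c^0,C^0,h^0$ the quantities of Section~4.1 that belong to $T^0$.

Consider a point $q\neq0$, a real parameter $\theta$, a vector $c\in\R^m$, and an injective map $C:E\to\R^m$ with polar decomposition $C=O_1S$. Put
\[
\lambda=\chi(\theta-1),\qquad\gamma=\chi(\theta-3)\,\frac{3(\tr S)^n}{a\det S},
\]
and let $w,Z,\varsigma$ be given by Lemma~\ref{lem:twin} for $(S,b,\gamma)$. Let $\Pi$ be the orthogonal projection onto the range of $C$. We use two conditions, both open in $(q,\theta,c,C)$:
\begin{enumerate}
\item[(A)] The map $(1-\lambda)\Pi O^0+\lambda C$ is injective, and \eqref{schur} holds with its polar factor $O=O_\lambda$.
\item[(B)] $\|c+O_1w\|^2<4a\varsigma$.
\end{enumerate}
Condition (B) always holds for $c=-O_1w$. If $\theta\geq4$, Lemma~\ref{lem:twin}(iii) gives $\|w\|^2\leq10a\varsigma/3$, so (B) holds for every $c$ on the segment from $-O_1w$ to $0$.

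\emph{Step 1: a path of derivatives on $\Sigma$.} For $q\in\Sigma$, take $C=C^0$ and
\begin{equation}\label{path}
c_\theta=(1-\chi(\theta))\,c^0-\chi(\theta)\bigl(1-\chi(\theta-4)\bigr)\,O_\lambda w .
\end{equation}
For $\theta\leq1$ we have $O_\lambda=O^0$, $w=b$ and $h=(1-\chi(\theta))h^0$. So (A) holds, because $\sym B^0\succ0$ on $\Sigma$. For $1\leq\theta\leq3$ we have $h=0$, and (A) follows from Lemma~\ref{lem:polar} applied to $(O^0)^*C^0$. For $\theta\geq2$, condition (B) holds by the preceding observation.

Now replace $O_\lambda w$ in \eqref{path} by a smooth function with values in $(\omega^0)^\perp$ that is uniformly close to it on $\Sigma\times[0,5]$. Then $c_\theta$ is smooth, equals $c^0$ for $\theta\leq0$, and vanishes for $\theta\geq5$. By compactness, (A) still holds for $\theta\leq3$ and (B) for $\theta\geq2$.

\emph{Step 2: following the path in a thin shell.} For small $\epsilon>0$, put $\theta=(r-r_0)/\epsilon$. In the coordinates $(r,x)$, define $\tilde\omega$ by $\tilde\omega=\omega^0$ for $r\leq r_0$ and
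\[
\partial_r\tilde\omega=(1-\chi(\theta))\,\partial_r\omega^0+\left.\frac{c_\theta-(1-\chi(\theta))c^0}{r_0\,a}\right|_{\Sigma},
\]
where the last term is evaluated at the point $(r_0,x)$ with parameter $\theta=(r-r_0)/\epsilon$. Let $\hat\omega=\tilde\omega/\|\tilde\omega\|$, and let $\hat c,\hat C$ be the components of $r\,\dd\hat\omega$. Recall that $e=a\partial_r$ and that $E$ is tangent to the level sets of $r$. As $\epsilon\to0$, we therefore have, uniformly on the shell $0\leq\theta\leq5$,
\[
\hat\omega\to\omega^0|_\Sigma,\qquad\hat C\to C^0|_\Sigma,\qquad\hat c-c_\theta\to0 .
\]
Fix $\epsilon$ so small that, on the shell, $\hat C$ is injective and $(\hat c,\hat C)$ satisfies (A) for $\theta\leq3$ and (B) for $\theta\geq2$.

On $\mathcal B\setminus\{0\}$, condition (A) holds with $O=O^0$. For $\theta\geq5$, the map $\hat\omega$ is independent of $r$ and is a local diffeomorphism in $x$. Hence $\hat C$ is injective and $\hat c=0$, and (B) holds there too. From now on, $O_1,S,\gamma,w,Z,\varsigma$ refer to $\hat C$.

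\emph{Step 3: oscillation.} Put $\hat Z(q)=O_1Z$ for $\theta\geq2$ and $\hat Z(q)=\{0\}$ elsewhere. Note that $\hat Z=\{0\}$ whenever $\theta\leq3$. Define $\xi(0)=0$ and, for $q\neq0$,
\[
\xi(q)(\alpha e+z)=\chi(2\theta-5)\,\frac{-\alpha+\gamma\langle b,z\rangle}{r}.
\]
This field is continuous and vanishes near the compact set $\mathcal K=\{\theta\leq7/3\}$. Let $\nu(y)=y/\|y\|$. Let $\mathcal W$ be the open set of all $(q,v,J)$ such that either $\theta<7/3$, or else $q\neq0$, $\hat\omega+v\neq0$, and
\[
X=r\,\dd\nu(\hat\omega+v)\,(\dd\hat\omega+J)
\]
is admissible at $q$.

To apply Lemma~\ref{lem:corr}, take $\theta\geq7/3$, $v=0$ and $J=O_1y\,\xi$ with $y=Qb-w\in Z$. The vector $O_1y$ is orthogonal to $\hat\omega$, and it vanishes wherever the cutoff in $\xi$ differs from $1$. So the components of $X$ are
\[
c=\hat c-O_1y=(\hat c+O_1w)-O_1Qb,\qquad C=O_1(S+\gamma yb^*).
\]
By Lemma~\ref{lem:twin}(ii), the polar factor of $C$ is $O=O_1Q$, and $O^*C\succeq\varsigma I$. Moreover $h=b+O^*c=O^*(\hat c+O_1w)$. Thus (B) implies \eqref{schur}, and $X$ is admissible.

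Let $V$ be given by Lemma~\ref{lem:corr}, and put $\omega=\nu(\hat\omega+V)$. Take $O=O_\lambda$ where $\theta<7/3$, and let $O$ be the polar factor of $r\,\dd\omega|_E$ where $\theta>2$. On the overlap, $V=0$ and $\lambda=1$, so the two definitions agree. The factor defined by \eqref{T} is smooth for $q\ne0$ and equals $T^0$ on $\mathcal B\setminus\{0\}$, so it extends smoothly to the origin. It satisfies \eqref{B} everywhere, and Lemma~\ref{lem:reduce} finishes the proof.
\end{proof}

By this theorem, a designer with at least three degrees of freedom has to check only one scalar function, the kinetic energy along the desired motion. No relation between the speeds on neighboring trajectories is needed. The next section shows that such a relation is unavoidable in the plane.

\section{Systems with two degrees of freedom}
For $m=2$ the space $E$ is a line, and the rotations used in Lemma~\ref{lem:twin} are not available. The following quantity measures the resulting obstruction.

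A \emph{transversal loop} is a closed piecewise $C^1$ curve $\mathcal C\subset\R^2\setminus\{0\}$ that meets each nonzero trajectory of $f$ exactly once and whose one-sided tangents are nowhere parallel to $f$. Let $\vartheta\in(0,\pi)$ be the angle between $f$ and the tangent of $\mathcal C$, measured in the metric $M$. Define
\[
\mathcal A(\mathcal C)=\oint_{\mathcal C}\cot\vartheta\ \dd\log r .
\]
This number does not depend on the orientation of $\mathcal C$.

\begin{assumption}\label{as:loop}
For every compact set $\mathcal K\subset\R^2\setminus\{0\}$, the supremum of $\mathcal A(\mathcal C)$ over the transversal loops that meet $\mathcal K$ is less than $2\pi$.
\end{assumption}

\begin{theorem}\label{thm:plane}
Let $m=2$, let $M$ be any smooth inertia matrix, and let Assumption~\ref{as:gas} hold. Then $f$ is realizable if and only if Assumptions~\ref{as:K} and~\ref{as:loop} hold.
\end{theorem}

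The proof turns \eqref{B} into a Hamilton--Jacobi inequality. Solving such an inequality by minimal action and smoothing is an idea from weak KAM theory; see \cite{Fathi}.

\begin{proof}
By Lemma~\ref{lem:reduce} we may suppose that Assumption~\ref{as:K} holds. We use the coordinates $z=(x,s)$, where $x\in\R/2\pi\mathbb Z$ and $s=\log r$. Transversal loops are the graphs of $2\pi$-periodic piecewise $C^1$ functions $s(x)$ in the coordinate domain.

Multiplying a factor by a constant reflection only conjugates $B$. It therefore suffices to consider factors for which $\psi$ is obtained by rotating $\psi^0$ through a smooth angle $\tau:\R^2\to\R$. Let $\varphi$ be the polar angle of $\psi^0$. Complete $e$ to a positively oriented $M$-orthonormal frame, and let $v_1,v_2$ be the components of a vector $v$ in this frame. The form \eqref{form} equals
\[
v_1\,\dd r(v)+rv_2\,(\dd\varphi+\dd\tau)(v).
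\]
It is positive at $v=e$. Every vector not parallel to $e$ is a multiple of some $v=\partial_x+k\partial_s$, and this $v$ has $v_2>0$ because $\psi^0$ preserves orientation on $\mathcal B$. Dividing by $rv_2$, we see that \eqref{B} holds at $q\neq0$ if and only if
\begin{equation}\label{HJ}
L(z,k)+\tau_x+k\tau_s>0\quad\text{for all }k\in\R,\qquad L(z,k)\equiv\dd\varphi(v)+k\,\frac{v_1}{v_2}.
\end{equation}
Since $\partial_s=(r/a)e$, we have $L=L_2k^2+L_1k+L_0$ with smooth coefficients and $L_2>0$. Also $\cot\vartheta=-v_1/v_2$, and $\varphi=x$ on $\Sigma$. Hence
\begin{equation}\label{action}
\oint_{\mathcal C}L(z,s')\,\dd x=2\pi-\mathcal A(\mathcal C).
\end{equation}

Suppose first that \eqref{HJ} has a solution. On a compact neighborhood of $\mathcal K$, its left side is at least $\kappa(1+|k|)$ for some $\kappa>0$. Every loop meeting $\mathcal K$ has an arc in that neighborhood whose length is bounded below. Integrating \eqref{HJ} around the loop and using \eqref{action} gives Assumption~\ref{as:loop}.

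Conversely, let Assumption~\ref{as:loop} hold. We construct $\tau$ in three steps.

\emph{Step 1: a positive margin.} Let $\{\rho_j\}_{j\geq1}$ be a locally finite smooth partition of unity on $\R^2\setminus\{0\}$ with compact supports. Let $\delta_j>0$ be a lower bound of \eqref{action} over the loops that meet the support of $\rho_j$. Put $\mu=\sum_j2^{-j}\delta_j\rho_j/(2\pi)>0$, and call $\int(L-\mu)\,\dd x$ the \emph{action} of a graph. Every transversal loop has nonnegative action.

The same is true of a closed graph of period $2\pi l$ with $l\geq2$. Indeed, $s(x+2\pi)-s(x)$ has mean zero and so vanishes somewhere. There the graph splits into a loop and a closed graph of period $2\pi(l-1)$, and induction applies.

\emph{Step 2: a solution away from the origin.} Let $W(z)$ be the infimum of the action over the graphs that start on $\Sigma$, end at $z$, and have $x$-length at least $2\pi$. Each point of a given compact set can be joined to, and from, any point of $\Sigma$ by a graph of $x$-length at least $2\pi$ and action at most a constant $c_1$. For this, combine a steep segment close to a trajectory with an arc along $\Sigma$. By Step~1, every graph from $\Sigma$ to a point of the compact set then has action at least $-c_1$. In particular $|W|\leq c_1$ on that set.

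We claim that $W$ is locally Lipschitz. Take the compact set to be a small coordinate square, and let $z,\tilde z$ be nearby points of the concentric square of half the size. Consider a graph competing for $W(z)$ with action at most $W(z)+1$, and its final arc inside the larger square. The part before this arc has action at least $-c_1$, so the arc has action at most $2c_1+1$. Hence $\int(s')^2\dd x$ over the arc is uniformly bounded. The arc starts on the boundary of the square, so by the Cauchy--Schwarz inequality its $x$-length is uniformly bounded below.

Apply to the arc the affine map that fixes the vertical line through its initial point and sends $z$ to $\tilde z$. The action changes by $O(\|\tilde z-z\|)$. If the total $x$-length falls below $2\pi$, prolong the graph backward along $\Sigma$, at a cost of the same order. Thus $W(\tilde z)\leq W(z)+O(\|\tilde z-z\|)$, which proves the claim.

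Prolonging graphs by short segments of slope $k$ gives $W_x+kW_s\leq L-\mu$ wherever $W$ is differentiable. So $\tau=-W$ satisfies, almost everywhere,
\[
\mathcal H(z,\dd\tau)\equiv\min_k\,(L+\tau_x+k\tau_s)=L_0+\tau_x-\frac{(L_1+\tau_s)^2}{4L_2}\geq\mu .
\]
The function $\mathcal H$ is continuous, and concave in $\dd\tau$. By Jensen's inequality, a sufficiently fine mollification $\tau_j$ of $-W$ satisfies $\mathcal H\geq\mu/2$ on the support of $\rho_j$. The derivative of $\tau=\sum_j\rho_j\tau_j$ is
\[
\sum_j\rho_j\,\dd\tau_j+\sum_j(\tau_j+W)\,\dd\rho_j .
\]
The first sum satisfies $\mathcal H\geq\mu/2$ and is locally bounded independently of the mollifications. The second can be made smaller than any prescribed positive continuous function. We thus obtain a smooth solution $\tau$ of \eqref{HJ} on $\R^2\setminus\{0\}$.

\emph{Step 3: smoothness at the origin.} On $\mathcal B\setminus\{0\}$, the zero function also solves \eqref{HJ}. More precisely, $\sym B^0$ is uniformly positive and $\dd r$ is bounded there. So, with positive constants $\kappa_0$ and $\kappa$,
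\[
L\geq\kappa_0\|v\|_M/r\geq\kappa|k| .
\]
Let $g$ be a bounded smooth function with $0\leq g'\leq1$ that is the identity on the range of $\tau$ over the annulus $r_0/2\leq r\leq r_0$. Replace $\tau$ by $g(\tau)$ on $\mathcal B\setminus\{0\}$. This preserves \eqref{HJ} by convexity, and now $|\tau|\leq c_2$ there. After decreasing $\kappa$, the left side of \eqref{HJ} is also at least $\kappa|k|$ on the annulus.

Choose a smooth nondecreasing $\zeta(s)$ that vanishes near $s=-\infty$, equals $1$ for $r\geq r_0$, and takes a value $\zeta_1<1$ at $r=r_0/2$. Since the range of $s$ is unbounded below, we can require that $c_2\zeta'<\kappa$ on the annulus and $c_2\zeta'<(1-\zeta_1)\kappa$ for $r\leq r_0/2$. For the function $\zeta\tau$, the left side of \eqref{HJ} is
\[
\zeta\,(L+\tau_x+k\tau_s)+(1-\zeta)L+\tau\zeta'k>0 .
\]
As $\zeta\tau$ vanishes near the origin, it defines a smooth factor satisfying \eqref{B} on $\R^2$.
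\end{proof}

The constant $2\pi$ has a topological origin. Along a transversal loop, $\psi$ makes exactly one turn, whatever factor is used, and $\mathcal A$ is the amount of turning that dissipation demands. The obstruction can nevertheless be avoided by a dynamic controller.

\begin{corollary}\label{cor:virtual}
Let $m=2$ and let Assumptions~\ref{as:gas} and~\ref{as:K} hold. Extend the plant by a virtual unit mass $\dot q_3=p_3$, $\dot p_3=u_3$. Then the motion $\dot q=f(q)$, $\dot q_3=-q_3$ is realizable for the extended system.
\end{corollary}

\begin{proof}
The extended inertia matrix is $\operatorname{diag}(M,1)$, and the kinetic energy of the motion is $K+q_3^2/2$. Both assumptions carry over, so Theorem~\ref{thm:main} applies with $m=3$.
\end{proof}

\begin{remark}
The input depends on the derivatives of $T$ through $D$ and $\phi_q$. The factor constructed for Theorem~\ref{thm:main} and Corollary~\ref{cor:virtual} may vary rapidly with $q$, so the feedback gains may be large. We do not determine the least gain with which a given motion can be realized.
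\end{remark}

\section{Examples}
Two examples illustrate the criteria. Both can be computed in closed form.

\subsection{A linear sliding surface for a manipulator}
The two-link arm used in \cite{Sakata} has the inertia matrix
\[
M(q)=\begin{pmatrix}\frac53+\cos q_2&\frac13+\frac12\cos q_2\\[2pt]\frac13+\frac12\cos q_2&\frac13\end{pmatrix}.
\]
Consider the standard surface $\dot q+\lambda q=0$ with $\lambda>0$ \cite{Slotine}. On the invariant ray $q=(l,l)$, $l>0$,
\[
K=\lambda^2l^2\Bigl(\frac43+\cos l\Bigr),\qquad\frac{\dd K}{\dd l}=\lambda^2l\Bigl(\frac83+2\cos l-l\sin l\Bigr).
\]
At $l=2\pi/3$ the last bracket equals $5/3-\pi/\sqrt3<0$. The arm therefore gains kinetic energy there as it slides toward the origin. By Lemma~\ref{lem:reduce}, no choice of $T$ and $\phi$ realizes this surface, for any $\lambda$.

\subsection{A cubic sliding surface for a point mass}
Let $m=2$, $M=I$, and
\[
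f(q)=-(1+P(q))\,q,\qquad P(q)=q_1^2+\beta^2q_2^2,\qquad\beta\geq1 .
\]
The mass approaches the origin along straight lines with decreasing speed, and Assumptions~\ref{as:gas} and~\ref{as:K} hold for every $\beta$. We show that the exact ranges of realizability are as follows.
\begin{center}
\begin{tabular}{ll}
Design freedom&Realizable exactly for\\ \hline
constant factor, any $\phi$&$\beta\leq2+\sqrt3$\\
any factor, any $\phi$&$\beta\leq4+\sqrt{15}$\\
any factor, any $\phi$, one virtual mass&all $\beta$
\end{tabular}
\end{center}

Write $q=\exp(l)(\cos x,\sin x)^\top$ and put
\[
\nu=\frac P{1+P}\in[0,1),\qquad\kappa(x)=\cos^2x+\beta^2\sin^2x,\qquad g=\frac{\kappa'}{\kappa}=\frac{2(\beta^2-1)\tan x}{1+\beta^2\tan^2x}.
\]
Then $\max|g|=\beta-1/\beta$ and $\int_0^{2\pi}g^2\,\dd x=4\pi(\beta-1)^2/\beta$.

For a constant factor, $B$ is orthogonally similar to
\[
(1+P)\begin{pmatrix}1+2\nu&\nu g\\0&1\end{pmatrix}.
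\]
So \eqref{B} reads $\nu^2g^2<4(1+2\nu)$. This holds for all $\nu<1$ and all $x$ exactly when $\max g^2\leq12$, which gives the first row.

For a transversal loop $l=l(x)$, we have $\cot\vartheta=-l'$ and $(\log r)'=(1+2\nu)l'+\nu g$. Hence
\begin{equation}\label{ex}
\mathcal A=-\int_0^{2\pi}\bigl((1+2\nu)(l')^2+\nu gl'\bigr)\dd x\leq\int_0^{2\pi}\frac{\nu^2g^2}{4(1+2\nu)}\,\dd x .
\end{equation}
Along the loops $l=l_0-\frac16\log\kappa$ with $l_0\to\infty$, the value $\mathcal A$ tends to
\[
\frac1{12}\int_0^{2\pi}g^2\,\dd x=\frac{\pi(\beta-1)^2}{3\beta}.
\]
This exceeds $2\pi$ exactly when $\beta>4+\sqrt{15}$, and then Assumption~\ref{as:loop} fails.

Now let $\beta\leq4+\sqrt{15}$. If $\mathcal A\geq0$, then \eqref{ex} and the Cauchy--Schwarz inequality give $\int(l')^2\leq\int g^2$. All such loops that meet a given compact set thus stay in a region where $\nu\leq\nu_1<1$. For them, \eqref{ex} gives
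\[
\mathcal A\leq2\pi\cdot\frac{3\nu_1^2}{1+2\nu_1}<2\pi .
\]
Theorem~\ref{thm:plane} now gives the second row, and Corollary~\ref{cor:virtual} gives the third.

\section{Conclusion}
For smooth, fully actuated mechanical systems on $\R^m$, we have characterized the smooth, globally asymptotically stable motions that PBSMC can produce with a gain matrix that is positive definite at every state. The factorization of the inertia matrix is the design parameter that matters. When it is chosen freely and $m\neq2$, the only requirement is that the kinetic energy of the motion have a negative derivative, nondegenerate at the origin. For $m=2$ a loop inequality is required as well, and one virtual degree of freedom removes it.

\end{document}
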